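# Coreset Size and Label Complexity for General M-Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset for a regression problem is a small weighted subset of its $m$ examples that preserves the loss of every linear predictor in $\mathbb R^d$ within a factor $1\pm\varepsilon$. Coresets of size nearly linear in $d$ are known under several sufficient conditions on the loss. For general losses, the known bounds leave a gap of a factor $d$. We close this gap for every even, monotone loss of polynomial growth, with no assumption of convexity or continuity. We treat two objectives. For coresets, we give an explicit formula that determines the optimal size for $\varepsilon\ge d^{-1/2}$, up to logarithmic factors and a constant rescaling of $\varepsilon$. One algorithm, which never sees the loss, attains it for all losses at once. For active regression, a second formula determines the number of labels up to a further factor $\varepsilon^{-2}$. The formulas give a dichotomy for losses of at most quadratic growth. Nearly subadditive losses have nearly linear coresets and label complexity. Every other loss needs about $d^2/\varepsilon^2$ rows and more than half of the labels, once $\varepsilon$ is below a constant.

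## I. Introduction

An M-estimator fits a linear model by minimizing $\sum_i f(\langle a_i,x\rangle-b_i)$ for a chosen loss $f$. Two questions arise when the number of examples is large. How many examples must be kept to approximate the objective everywhere? How many labels must be read to find a near-minimizer?

For a loss with growth of degree $p$, the general answer to the first question has been about $d^{1+\max\{1,p/2\}}$. This is a total sensitivity of $d^{\max\{1,p/2\}}$ times a factor $d$ from a union bound. The extra factor is known to be unnecessary for $\ell_p$ losses and for certain regular losses. It has not been known which losses need it. Musco, Musco, Woodruff and Yasuda [1] leave the label complexity of M-estimator regression open, even in its dependence on $d$. Jambulapati, Lee, Liu and Sidford [2] give sufficient conditions for nearly linear coresets, and show that only some of these conditions are necessary.

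We answer both questions loss by loss. We define a quantity $\Gamma(d,\varepsilon)$, a supremum over three scalars, that measures how far $\sqrt f$ is from being subadditive. We present an algorithm, SH1, whose coresets have about $\Gamma/\varepsilon^2$ rows, and we prove a matching lower bound for every loss. The formula shows that the extra factor $d$ is sometimes necessary. It also shows that every exponent of $1/\varepsilon$ above two occurs.

For active regression we present a second algorithm, SH2, and a companion quantity $\Gamma_0$. The label complexity lies between $\Gamma_0$ and $\Gamma_0/\varepsilon^2$, up to logarithms and a rescaling of $\varepsilon$. This settles its dependence on $d$, but not its exact dependence on $\varepsilon$.

## II. Related Work

For $f(t)=|t|^p$, coresets of size $d^{\max\{1,p/2\}}\,\mathrm{poly}(\log d,1/\varepsilon)$ come from Banach space theory [3], [4]. Lower bounds for these losses are proved in [5].

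For other losses, Clarkson, Wang and Woodruff [6] give polynomial-size reductions for Tukey regression. Musco et al. [1] bound the total sensitivity of all losses of polynomial growth. Together with the framework of [7], this gives the general bound quoted above. Under further regularity assumptions they obtain active regression with $d^{1+\max\{1,p/2\}}\,\mathrm{poly}(\log m,1/\varepsilon)$ labels, and they improve the exponent to $4-2\sqrt2$ for the Huber loss. Their lower bound for M-estimators is $\Omega(d)$.

The closest work is [2]. It gives coresets of size $\tilde O(d/\varepsilon^2)$, on a bounded range of objective values, when $h=\sqrt f$ has polynomial lower growth and is *auto-Lipschitz*, meaning $|h(u)-h(v)|\le Lh(u-v)$. Their algorithm is faster than ours and allows a different loss for each row. For a common monotone loss, we remove both hypotheses and identify the condition that replaces them. That condition is the hypothesis of the Brezis–Lieb lemma [8]. A classification in a similar spirit is known for streaming functions of a single vector [9].

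Several of our tools are borrowed. Subadditivity bounds the effect of an estimation error by the value of the nonlinear function at the error radius. This device appears in [10] for bandits and in [2] for sparsification, and Lemma 1 gives a version valid for all losses. Removing spanners and then subsampling is the graph sparsification scheme of [11], which we run with the volumetric spanners of [12]. Chaining with the dual Sudakov inequality follows [3], [4], [2]. Preserving differences of losses is the approach to active regression of [13], [1]. Our lower bound uses encoding by cuts, as in [14], and nearly orthogonal directions, as in [5].

## III. Problem Formulation

A *loss* is an even function $f:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$, is not identically zero, and satisfies $f(0)=0$ and $f(2t)\le\beta f(t)$ for a constant $\beta$. It follows that $f(t)>0$ for $t\ne0$, and that
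$$f(\lambda t)\le\beta\lambda^{\log_2\beta}f(t)\quad(\lambda\ge1),\qquad f(u+v)\le\beta\,(f(u)+f(v)).\tag{1}$$

The matrix $A\in\mathbb R^{m\times d}$ has rows $a_i$. The theorems assume $m\ge\max\{d,3\}$. The letter $K$ denotes a constant that depends only on $\beta$ and may change between occurrences. We write $X\lesssim Y$ for $X\le K(\log m)^KY$. By (1), a logarithmic factor inside $f$ can be absorbed into this notation.

**Objective $\mathbf O_1$ (coresets).** Find a sparse $w\in[0,\infty)^m$ such that
$$\Big|\sum_i(w_i-1)f(\langle a_i,x\rangle)\Big|\le\varepsilon\sum_if(\langle a_i,x\rangle)\quad\text{for all }x\in\mathbb R^d.$$
Known labels are handled by appending them to $A$ as a column. Let $N(m,d,\varepsilon)$ be the least support size that suffices for every $A$.

**Objective $\mathbf O_2$ (active regression).** Given $A$ and query access to $b\in\mathbb R^m$, find with probability $0.9$ an $x$ whose cost $\sum_if(\langle a_i,x\rangle-b_i)$ is at most $1+\varepsilon$ times the infimum $\mathrm{OPT}$. Let $Q(m,d,\varepsilon)$ be the least number of possibly adaptive queries that suffices for every $A$ and $b$.

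For $0<r\le t$, define
$$\delta(t,r)=1-\frac{f(t-r)}{f(t)},\qquad \mu(t)=\min_{s\in[d]}\frac{f(t\sqrt{s/d})}{s},\qquad S(d)=\sup_{t>0}\frac{f(t)}{\mu(t)}.$$
The function $\mu$ is nondecreasing and satisfies $\mu(2t)\le\beta\mu(t)$. For $\eta\in(0,1]$, our two complexity measures are
$$\Gamma(d,\eta)=\sup\frac{s\,\delta(t,r)^2f(t)}{f(r\sqrt{s/d})+\mu(t)},\qquad \Gamma_0(d,\eta)=\sup\frac{s\,\delta(t,r)^2f(t)}{f(r\sqrt{s/d})}.\tag{2}$$
Both suprema range over $s\in[d]$ and $0<r\le t$ with $\delta(t,r)\ge\eta$. The product $\delta(t,r)^2f(t)$ is within a factor four of $(\sqrt{f(t)}-\sqrt{f(t-r)})^2$. The terms with $s=d$ therefore compare increments of $\sqrt f$ with $\sqrt{f(r)}$, as subadditivity does.

We will use
$$d\le S(d)\le2\Gamma,\qquad\Gamma\le dS(d)\le(2d)^K,\qquad\Gamma\le\Gamma_0.\tag{3}$$
To see that $S(d)\le2\Gamma$, take $r=t$ and the $s$ that attains $\mu(t)$. The other inequalities are immediate.

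The following standard facts are used throughout; see [4], [15]. Here $\sigma$ is a vector of independent uniform signs.

- **(F1)** $\mathbb P\{|\langle\sigma,v\rangle|>\lambda\|v\|_2\}\le2e^{-\lambda^2/2}$. The same holds with $\sigma$ replaced by a uniform point on the sphere of radius $\sqrt D$ in $\mathbb R^D$.
- **(F2)** (Khintchine) $\mathbb E|\langle\sigma,v\rangle|\ge\|v\|_2/\sqrt2$.
- **(F3)** (Dual Sudakov) If $C$ has at most $m$ rows, each of norm at most one, then $\{Cv:\|v\|_2\le1\}$ is covered by $e^{O(s\log m)}$ balls of $\ell_\infty$ radius $s^{-1/2}$.
- **(F4)** Any $n$ affine functions on $\mathbb R^D$ realize at most $(2n+1)^D$ sign patterns in $\{-,0,+\}^n$.
- **(F5)** (Sauer–Shelah) A subset of $\{\pm1\}^q$ with more than $\sum_{i<n}\binom qi$ elements shatters some $n$ coordinates.

## IV. Sampling for Coresets

### A. Algorithm Design

A *spanner* of a set $W$ of rows is a subset $B$ of size $\min\{3d,|W|\}$ such that each row of $W$ is a linear combination of the rows of $B$, with a coefficient vector of Euclidean norm at most one.

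Spanners exist and are found by local search [12]. Work in the span of $W$ and start from a spanning set $B$ of the right size. If some row needs coefficients of norm above one, adding it more than doubles $\det(A_B^\top A_B)$. Deleting the row of least leverage then retains at least two thirds of the determinant. For rational input the search ends in polynomial time.

> **Algorithm 1: Span and Halve (SH1).** Input: $A$ and an integer $k$.
>
> 1. Set $W_0=[m]$, $w=0$ and $T=\lceil\log_2(100m)\rceil$.
> 2. For $j=0,\dots,T-1$:
>    - Remove $k$ blocks from $W_j$ in turn, each a spanner of the rows still present. Set $w_i=2^j$ on these blocks.
>    - Let $R_j$ be the remaining rows. Put each of them into $W_{j+1}$ independently with probability $1/2$.
> 3. Return $w$.

The output has at most $3kdT$ nonzero entries. Let $w^{(j)}$ consist of the weights assigned before round $j$, together with weight $2^j$ on $W_j$. Then $w^{(0)}$ is the all-ones vector, and $w^{(j+1)}-w^{(j)}$ is $2^j$ times a random sign vector on $R_j$. With probability at least $0.99$ the set $W_T$ is empty, so $w=w^{(T)}$.

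### B. Analysis of Size

We need three lemmas. The first replaces $f$ by a nearby loss whose increments are controlled at all scales, including those that (2) ignores.

**Lemma 1.** Let $\eta\le1/4$, $\Gamma=\Gamma(d,\eta)$ and $\Gamma_0=\Gamma_0(d,\eta)$. There is an even $h\ge0$, nondecreasing on $[0,\infty)$, with $(1-\eta)^2f\le h^2\le f$, such that for all $0<r\le t$, $s\in[d]$ and $\tau\in(0,1]$,
$$s\,(h(t)-h(t-r))^2\le K\Gamma\big[f(r\sqrt{s/d})+\mu(t)\big],\tag{4}$$
$$s\,(h(t)-h(t-r))^2\le K\big[\tau^{-K}\Gamma_0f(r\sqrt{s/d})+\tau\eta^2f(t)\big].\tag{5}$$

*Proof.* Let $\lambda=1/(1-\eta)$. The sets $P_j=\{t>0:\lambda^j\le f(t)<\lambda^{j+1}\}$, $j\in\mathbb Z$, are intervals that partition $(0,\infty)$. If $P_j$ has positive finite length, let $g$ rise linearly on it from $\lambda^{j-1}$ to $\lambda^j$. Otherwise set $g=\lambda^{j-1}$ on $P_j$. Put $g(0)=0$, extend $g$ evenly, and let $h=\sqrt g$. The monotonicity and approximation claims follow.

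Since $g\ge f/2$, the left side of (4) and (5) is at most $2X$, where
$$X=s\,(g(t)-g(t-r))^2/f(t).$$
If $\delta(t,r)\ge\eta$, then $g(t)-g(t-r)\le3\delta(t,r)f(t)$, and both bounds follow from (2).

Suppose $\delta(t,r)<\eta$. Then $[t-r,t]$ lies in at most two consecutive intervals $P_j$. Let $P$ be the shortest one that it meets, and let $\ell=\max\{r,|P|\}$. By construction,
$$g(t)-g(t-r)\le2\eta f(t)\,r/\ell.$$
We may assume that $\ell$ is finite. With $\kappa=sr^2/\ell^2\le d$, we have $X\le4\kappa\eta^2f(t)$.

If $\ell\le t/4$, put $t'=t+2\ell$ and $r'=5\ell$. Then $P$ lies strictly between $t'-r'$ and $t'$, so $\delta(t',r')\ge\eta$. If $\ell>t/4$, put $t'=r'=t$, so that $\delta(t',r')=1$. In both cases $t\le t'\le2t$ and $r'\le5\ell$.

If $\kappa\ge\tau$, apply (2) to the triple $(t',r',\lceil\kappa\rceil)$. Since $\lceil\kappa\rceil\le2\kappa/\tau$, this gives
$$X\le4\Gamma\big[f(8\tau^{-1/2}r\sqrt{s/d})+\mu(2t)\big].$$
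The same bound holds with $\Gamma_0$ and without the term $\mu(2t)$. If $\kappa<\tau$, then $X\le4\tau\eta^2f(t)$. With (1), this proves (5). For (4), take $\tau=1$ and use $f(t)\le2\Gamma\mu(t)$. ∎

For a vector $u$ and an integer $s\ge1$, delete the $3(s-1)$ entries of largest magnitude. Let $r_s(u)$ be the Euclidean norm of what remains, divided by $\sqrt s$. Thus $r_1(u)=\|u\|_2$.

**Lemma 2.** Suppose $u$ has at most $3d$ entries and $\sum_jf(u_j)\le d\nu$. Then $r_s(u)=0$ for $s>d$. For each $s\le d$ there is an integer $s'\in[s,d]$ with
$$f\big(r_s(u)\sqrt{s'/d}\big)\lesssim\nu s'/s.$$
In particular, $\mu(\|u\|_2)\lesssim\nu$.

*Proof.* The first claim is clear. Assume $r_s=r_s(u)>0$, and order the entries by decreasing magnitude. Since $\sum_{j\le3d}1/j\le\ln(9d)$, some $j>3(s-1)$ satisfies $ju_j^2\ge sr_s^2/\ln(9d)$. Put $D=\lceil j/3\rceil$ and $s'=\lfloor sd/D\rfloor$, both of which lie in $[s,d]$. Then
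$$r_s\sqrt{s'/d}\le\sqrt{3\ln(9d)}\,|u_j|,\qquad f(u_j)\le d\nu/j\le2\nu s'/s.$$
Now apply (1). The last claim is the case $s=1$. ∎

Fix a matrix $C$ with at most $m$ rows and columns, whose rows have norm at most one. Fix also a vector $z$, and write $y=z+Cu$. Let $h$ be even and nondecreasing on $[0,\infty)$, with $h(0)=0$; it acts on vectors coordinatewise. Call $(h,u)$ *admissible* if
$$|h(y_i+e)-h(y_i)|\le s^{-1/2}\quad\text{for all }i,\text{ all integers }s\ge1,\text{ and all }|e|\le r_s(u).$$

**Lemma 3.** Suppose that either (a) $z=0$, or (b) $h$ is fixed in advance. With probability at least $1-m^{-10}$, all admissible pairs satisfy
$$\Big|\sum_i\sigma_i\big(h(y_i)^2-h(z_i)^2\big)\Big|\le O(\log^{3/2}m)\,\big(\|h(y)\|_2+\|h(z)\|_2\big).$$

*Proof.* Let $s$ run over $1,4,16,\dots$, up to the first value that is at least $m$. Write $u=u'+u''$, where $u'$ holds the $3(s-1)$ largest entries. Then $\|u''\|_2=\sqrt s\,r_s(u)$. By (F3), $Cu''$ is within $\ell_\infty$ distance $r_s(u)$ of a multiple of one of $e^{O(s\log m)}$ fixed vectors. Hence there is a $y'$ with $\|y'-y\|_\infty\le r_s(u)$ that lies in one of $e^{O(s\log m)}$ fixed affine subspaces of dimension at most $3s$.

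Put $v=h(y)-h(z)$ and $v'=h(y')-h(z)$. Admissibility gives $\|v'-v\|_\infty\le s^{-1/2}$. Since $|y_i-z_i|\le r_1(u)$, it also gives $\|v\|_\infty\le1$. Round each $v'_i$ toward zero to a multiple of $s^{-1/2}$, and then move it one more step toward zero unless it is already zero. The resulting vector $v^{(s)}$ satisfies
$$|v_i^{(s)}|\le|v_i|,\qquad\|v^{(s)}-v\|_\infty\le3s^{-1/2}.$$

We count the possible vectors $v^{(s)}$. Each coordinate is determined by $O(\sqrt s)$ comparisons of $h(y_i')$ with numbers $h(z_i)+j/\sqrt s$. By monotonicity, each comparison is determined by the signs of $y_i'\pm\theta$ for a threshold $\theta$. In case (b) the thresholds are fixed. In case (a), the set $\{i:h(y_i')\ge j/\sqrt s\}$ equals $\{i:|y_i'|\ge\theta_j\}$ for some real $\theta_j$, and we treat the $O(\sqrt s)$ numbers $\theta_j$ as extra variables. In both cases (F4) leaves $e^{O(s\log m)}$ possibilities.

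Define $\Psi(v)_i=v_i(2h(z_i)+v_i)$. This is a fixed map in both cases, and $\Psi(v)=h(y)^2-h(z)^2$. Put $\Lambda=\|h(z)\|_2+\|v\|_2$ and $v^{(1/4)}=0$. The increment $\Delta_s=\Psi(v^{(s)})-\Psi(v^{(s/4)})$ has norm at most $18\Lambda/\sqrt s$. By (F1) and a union bound, with the stated probability every possible increment at every level satisfies
$$|\langle\sigma,\Delta_s\rangle|\le O(\sqrt{s\log m})\,\|\Delta_s\|_2.$$
Each of the $O(\log m)$ levels therefore contributes $O(\Lambda\sqrt{\log m})$. After the last level, the remainder contributes at most $6\Lambda$ by Cauchy–Schwarz. ∎

**Theorem 1.** With probability at least $0.98$, the output of SH1 solves $\mathbf O_1$ simultaneously for all losses $f$ and all $\varepsilon\in(0,1)$ such that $kd\ge K(\log m)^K\,\Gamma(d,\varepsilon/8)/\varepsilon^2$. Consequently,
$$N(m,d,\varepsilon)\lesssim\Gamma(d,\varepsilon/8)/\varepsilon^2.$$

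*Proof.* We fix a good event, bound the error of one round, and sum over the rounds.

*(1) The event.* In a round with $R_j\neq\emptyset$, each block $B$ gives a factorization $A_{R_j}=CA_B$ in which the rows of $C$ have norm at most one. Condition on the earlier rounds and apply Lemma 3(a) to each such $C$. There are at most $mT$ applications. With probability at least $0.98$ they all succeed and $W_T$ is empty. This event does not involve $f$ or $\varepsilon$.

*(2) One round.* Take $h$ from Lemma 1 with $\eta=\varepsilon/8$, and let $G_j(x)=\sum_iw_i^{(j)}h(\langle a_i,x\rangle)^2$. Fix $x$ and $j$, and put $V=\sum_{i\in W_j}h(\langle a_i,x\rangle)^2$. We may assume $V>0$. The blocks are disjoint, so for one of them $u=A_Bx$ satisfies Lemma 2 with $\nu=2V/(kd)$.

Let $y=Cu$, $s\le d$ and $|e|\le r_s(u)$. Both $|y_i|$ and $|y_i+e|$ are at most $2\|u\|_2$. Applying (4) with the $s'$ of Lemma 2 gives
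$$(h(y_i+e)-h(y_i))^2\le\frac{K\Gamma}{s'}\Big[f\big(r_s(u)\sqrt{s'/d}\big)+\mu(2\|u\|_2)\Big]\lesssim\frac{\Gamma\nu}s.$$
Thus $(h/\rho,u)$ is admissible for some $\rho\lesssim\sqrt{\Gamma\nu}$. Since $2^jV\le G_j(x)$, Lemma 3 yields
$$|G_{j+1}(x)-G_j(x)|\lesssim2^j\rho\sqrt V\lesssim\sqrt{\frac{\Gamma}{kd}}\;G_j(x).\tag{6}$$

*(3) All rounds.* The hypothesis on $k$ makes the relative error in (6) at most $\varepsilon/(4T)$. Hence $(1-\varepsilon/4)G_0\le G_T\le e^{\varepsilon/4}G_0$. Together with $(1-\varepsilon/4)f\le h^2\le f$, this proves the first claim. The second follows because $\Gamma\ge d/2$. ∎

### C. A Matching Lower Bound

The hard instance consists of many clusters of rows. The next lemma lets us prescribe the residuals in one cluster while keeping all the others small.

**Lemma 4.** Let $H\ge1$ and $1\le n\le D$. There are vectors $v_{c,j}\in\mathbb R^{2D}$, for $c\in[H]$ and $j\in[n]$, with the following property. For every $c$ and every $\zeta\in\mathbb R^n$, some $x$ satisfies $\langle v_{c,j},x\rangle=\zeta_j$ for all $j$, and
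$$|\langle v_{c',j},x\rangle|\le\sqrt{2\ln(16nH^2)}\,\sqrt{n/D}\;\|\zeta\|_\infty\quad\text{for all }c'\ne c\text{ and all }j.$$

*Proof.* For each $c$, draw independently a uniformly random orthonormal system of $2n$ vectors. Call $\sigma\in\{\pm1\}^{2n}$ good for $c$ if $x=\sum_j\sigma_jv_{c,j}$ satisfies the displayed bound, with $\|\zeta\|_\infty=1$, against all vectors of the other systems. By (F1), a given pattern is bad with probability at most $1/(4H)$. So for some realization, at least three quarters of the patterns are good for each $c$.

By (F5), the good patterns for $c$ shatter $n$ coordinates. Keep those $n$ vectors. This proves the claim for $\zeta\in\{\pm1\}^n$. Convex combinations and scaling give the general case. ∎

**Theorem 2.** Let $C_0=11200\beta$. For every loss and every $\varepsilon$ with $d^{-1/2}\le\varepsilon\le1/C_0$,
$$N(m,d,\varepsilon)\gtrsim\min\{m,\ \Gamma(d,C_0\varepsilon)/\varepsilon^2\}.$$

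*Proof.* There are four steps: (1) build one cluster; (2) place many clusters in $\mathbb R^d$; (3) bound their interference; (4) count coresets. In this proof $\lesssim$ hides only powers of $\log d$.

Put $\eta=C_0\varepsilon$ and $\Gamma=\Gamma(d,\eta)$. Choose a triple $(t,r,s)$ in (2) that attains at least $\Gamma/2$, and scale $f$ so that $f(t)=1$. With $\delta=\delta(t,r)$ and $E=f(r\sqrt{s/d})+\mu(t)$, we have
$$\Gamma E\le2s\delta^2.\tag{7}$$
Let $d_0=\lfloor d/6\rfloor$. Since $d\ge C_0^2$, we have $d_0\ge d/7$.

*(1) One cluster.* Set
$$n^*=s\delta^2/\eta^2\ge s,\qquad n_2=\min\{d_0,\lfloor n^*\rfloor\},\qquad n_1=\lfloor n^*/n_2\rfloor,\qquad n=n_1n_2.$$
Then $n^*/2\le n\le n^*$ and $n_2\ge s/7$. If $n_1\ge2$, then $n_2=d_0$ and $n_1\le7/\eta^2\le d_0$. Let $\ell=\lceil\sqrt{n_2/s}\,\rceil$, $\rho=r/\ell$ and $\gamma=\delta/\ell$. Since $\ell\le3\sqrt{n_2/s}$,
$$\rho\le r\sqrt{s/n_2},\qquad\gamma\ge\eta\sqrt{n_1}/3.\tag{8}$$

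Write $\nabla(z)=f(z)-f(z-\rho)$. Cutting $[t-r,t]$ into $\ell$ equal pieces gives a point $z_1\in[\rho,t]$ with $\nabla(z_1)\ge\gamma$. Step down from $z_1$ in steps of $\rho$, and let $z_0$ be the first point with $\nabla(z_0)\le\gamma/2$. The earlier values of $\nabla$ each exceed $\gamma/2$, and their sum telescopes to at most one. Hence $z_1-z_0\le2\rho/\gamma$. Also $z_0>-\rho/2$, because $\nabla(z)>0$ forces $z>\rho/2$.

A cluster has one row for each $(i,j)\in[n_1]\times[n_2]$. For $I\subseteq[n_1]$, put $\xi_i=z_1$ if $i\in I$ and $\xi_i=z_0$ otherwise. For $J\subseteq[n_2]$, the *query* $(I,J)$ will give row $(i,j)$ the residual $\xi_i-\rho\mathbf 1_J(j)$, which has magnitude at most $2t$.

For $M\in\{0,\pm1\}^{n_1\times n_2}$, the $M$-weighted loss at $(I,\emptyset)$ exceeds that at $(I,J)$ by
$$D_M(I,J)=\sum_i\sum_{j\in J}M_{ij}\nabla(\xi_i).$$
If $\sigma$ is the sign vector of $I$, then
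$$D_M(I,J)-D_M(I^c,J)=(\nabla(z_1)-\nabla(z_0))\sum_{j\in J}\sum_i\sigma_iM_{ij}.$$
Suppose that $M$ has at least $n/10$ nonzero entries. By (F2), some $\sigma$ has $\sum_j|\sum_i\sigma_iM_{ij}|\ge n/(10\sqrt{2n_1})$. Either the positive or the negative column sums supply half of this total. Taking $J$ to be those columns and using (8), we get
$$\max_{I,J}|D_M(I,J)|\ge\frac12\cdot\frac\gamma2\cdot\frac n{20\sqrt{2n_1}}\ge\frac{\eta n}{340}.\tag{9}$$

*(2) Many clusters.* Let $H=\max\{1,\lfloor\tau/E\rfloor\}$, where $\tau\in(0,1]$ is fixed below. By (3), $H\le d^K$, so no hidden factor below depends on $\tau$. Let $s_0$ attain the minimum in $\mu(t)$. Split the $H$ clusters evenly into $q=\min\{s_0,d_0\}$ groups.

Row $(i,j)$ of cluster $c$ is the concatenation $(v_c,v'_{c,i},v''_{c,j})$. Each of the three parts has dimension at most $2d_0$.

- For the vectors $v_c$, different groups use disjoint coordinates. Within a group, apply Lemma 4 with one vector per cluster and $D=\lfloor d_0/q\rfloor\ge d/(14s_0)$.
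- For $v'$ and $v''$, apply Lemma 4 to all $H$ clusters with $D=d_0$, using $n_1$ and $n_2$ vectors per cluster respectively.

To realize the query $(I,J)$ on cluster $c$, interpolate the values $\xi_1$, $(\xi_i-\xi_1)_i$ and $(-\rho\mathbf 1_J(j))_j$ in the three parts. Only the third part depends on $J$.

Consider a row of another cluster. Up to a factor $K\sqrt{\log d}$, the three contributions to its residual are bounded as follows.

- The first is at most $t\sqrt{s_0/d}$, and it is zero outside the group of $c$.
- The second is zero if $n_1=1$. Otherwise, by (8) and $\eta\sqrt d\ge1$, it is at most $(2\rho/\gamma)\sqrt{n_1/d}\le6\rho\le18r\sqrt{s/d}$.
- The third is at most $\rho\sqrt{n_2/d}\le r\sqrt{s/d}$.

At most $H/q\le7H/s_0$ other clusters share the group of $c$, and $f(t\sqrt{s_0/d})=s_0\mu(t)$. The total loss outside cluster $c$ is therefore $\lesssim nHE$, and it is zero if $H=1$. In either case,
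$$\text{total loss outside cluster }c\ \lesssim\ \tau n.\tag{10}$$
We will take $\tau$ small enough that this total is at most $n$. Every query then has total loss at most $2\beta n$.

*(3) Interference.* Let $m_0=Hn$. Choose a uniformly random subset of the rows, with indicator $\chi\in\{0,1\}^{m_0}$, and let $F_\chi$ be its total loss.

Fix $c$, $I$ and $J$. For a row $e$ outside cluster $c$, let $\Delta_e$ be its loss at $(I,\emptyset)$ minus its loss at $(I,J)$. Let $t_e$ be the larger of its two absolute residuals, and let $r_e\ge0$ be their difference. Step (2) gives
$$t_e\lesssim t,\qquad r_e\lesssim r\sqrt{s/d},\qquad\sum_ef(t_e)\lesssim\tau n.$$

The rows with $|\Delta_e|\le\eta f(t_e)$ satisfy $\sum|\Delta_e|\lesssim\tau\eta n$. For every other row, the triple $(t_e,r_e,d)$ is allowed in (2). Using (7),
$$\frac{d\,\Delta_e^2}{f(t_e)}\le\Gamma\,[f(r_e)+\mu(t_e)]\lesssim\Gamma E\le4\eta^2n.$$
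These rows therefore satisfy $\sum\Delta_e^2\lesssim\tau\eta^2n^2/d$.

There are at most $2^d$ pairs $(I,J)$. By (F1), with probability at least $0.95$, all of them satisfy
$$\Big|\sum_e(\chi_e-\tfrac12)\Delta_e\Big|\lesssim\sqrt\tau\,\eta n.\tag{11}$$
Fix $\tau=1/(K\log^Kd)$ small enough for step (2) and so that the bound in (11) is at most $\eta n/1400$. Call cluster $c$ *quiet* if this bound holds for all $(I,J)$. Call $\chi$ *typical* if at least nine tenths of the clusters are quiet. By Markov's inequality, at least half of all $\chi$ are typical.

*(4) Counting.* Each subset $\chi$ has a coreset with at most $N=N(m_0,d,\varepsilon)$ of its rows. Its weights are at most $4\beta n$. To see this, interpolate the value $t$ in the first part alone. Every row of the chosen cluster then has loss one, while the total is at most $2\beta n$ as in step (2).

Round the weights down to multiples of $\varepsilon$. The result approximates $F_\chi$ with relative error $2\varepsilon$. There are at most $e^{KN\log d}$ such rounded weight vectors.

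Suppose that typical $\chi$ and $\chi'$ have the same rounded vector. Then $|F_\chi-F_{\chi'}|\le8\beta\varepsilon n$ at every query. Let $M$ be the restriction of $\chi-\chi'$ to a cluster that is quiet for both. For all $I$ and $J$,
$$|D_M(I,J)|\le16\beta\varepsilon n+\frac{\eta n}{700}=\frac{\eta n}{350}.$$
By (9), $M$ has fewer than $n/10$ nonzero entries. At least four fifths of the clusters are quiet for both, so $\chi$ and $\chi'$ differ in at most $0.3m_0$ positions.

By Hoeffding's inequality, a Hamming ball of this radius contains at most a fraction $e^{-0.08m_0}$ of the cube. Hence $e^{KN\log d}\ge\frac12e^{0.08m_0}$. Since $N\ge1$, this and (7) give
$$N(m_0,d,\varepsilon)\gtrsim m_0\ge\frac\tau{2E}\cdot\frac{s\delta^2}{2\eta^2}\gtrsim\frac\Gamma{\varepsilon^2}.$$
For $m\ge m_0$, pad with zero rows. For $m<m_0$, a union of coresets is a coreset of the union, so $N(m_0,d,\varepsilon)\le\lceil m_0/m\rceil N(m,d,\varepsilon)$. This gives $N(m,d,\varepsilon)\gtrsim m$. ∎

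**Remark 1.** The restriction $\varepsilon\ge d^{-1/2}$ cannot be dropped. By Carathéodory's theorem, the squared loss has exact coresets with $d(d+1)/2$ rows.

## V. Sampling for Active Regression

### A. Algorithm Design

SH1 does not use the labels, so its support can serve as a nonadaptive query set.

> **Algorithm 2: SH2.** Input: $A$, $k$, $f$ and $\varepsilon\in(0,1)$. Put $\eta=\varepsilon/300$.
>
> 1. Run SH1 on $A$, and read $b_i$ wherever $w_i>0$.
> 2. Return an $\hat x$ at which $\sum_iw_if(\langle a_i,x\rangle-b_i)$ is within a factor $1+\eta$ of its infimum.

Such a point exists, since an infimum of zero is attained by an exact fit. We count only queries, as the final minimization may be nonconvex.

### B. Analysis of Label Complexity

**Theorem 3.** If $kd\ge K(\log m)^K\,\Gamma_0(d,\varepsilon/300)/\varepsilon^2$, then SH2 solves $\mathbf O_2$. Consequently,
$$Q(m,d,\varepsilon)\lesssim\Gamma_0(d,\varepsilon/300)/\varepsilon^2.$$

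*Proof.* Take $h$ from Lemma 1 with the present $\eta$. Fix $x^*$ of cost at most $(1+\eta)\mathrm{OPT}$. Put $z=Ax^*-b$, $\bar x=\hat x-x^*$, and
$$L_j(x)=\sum_iw_i^{(j)}h(z_i+\langle a_i,x\rangle)^2,\qquad Z=L_0(0).$$

*(1) Localization.* The sequence $L_j(0)$ is a nonnegative martingale. By Doob's inequality it stays at most $50Z$ with probability at least $0.98$. On the event of Theorem 1, inequality (6) and $\Gamma\le\Gamma_0$ give $G_0/2\le G_j\le2G_0$ for all $j$. The choice of $\hat x$ gives
$$L_T(\bar x)\le(1+4\eta)L_T(0).\tag{12}$$
By (1) and $f/2\le h^2\le f$, it follows that $G_T(\bar x)\le KZ$. Therefore $G_j(\bar x)$ and $L_j(\bar x)$ are at most $KZ$ for all $j$. If $Z=0$, this finishes the proof.

*(2) One round.* The sums over $W_j$ of $f(z_i)$, of $f(\langle a_i,\bar x\rangle)$ and of $f(z_i+\langle a_i,\bar x\rangle)$ are all at most the nonrandom number $V=KZ2^{-j}$. For some block $B$, the vector $u=A_B\bar x$ satisfies Lemma 2 with $\nu=V/(kd)$.

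Let $y=z+Cu$ on $R_j$, and let $|e|\le r_s(u)$. Then $t=\max\{|y_i|,|y_i+e|\}$ is at most $|z_i|+2\|u\|_2$. Also $f(\|u\|_2)\le2\Gamma\mu(\|u\|_2)\lesssim\Gamma_0\nu$, so $f(t)\lesssim V+\Gamma_0\nu$. Inequality (5), with the $s'$ of Lemma 2, now gives
$$s\,(h(y_i+e)-h(y_i))^2\le\rho^2,\qquad\text{where}\quad\rho^2\lesssim\tau^{-K}\Gamma_0\nu+\tau\eta^2V.$$
The number $\rho$ is nonrandom, so Lemma 3(b) applies to $h/\rho$. With probability at least $0.99$ it succeeds for every block in every round. The difference $L_j(\bar x)-L_j(0)$ then changes in round $j$ by
$$\lesssim2^j\rho\sqrt V\lesssim Z\Big(\frac{\tau^{-K}\Gamma_0}{kd}+\tau\eta^2\Big)^{1/2}.$$
The hidden factors do not depend on $\tau$. Choose $\tau=1/(K\log^Km)$ small enough, and then take the constant in the hypothesis on $k$ large enough. The change is then at most $\eta Z/T$.

*(3) All rounds.* Summing and using (12),
$$L_0(\bar x)-Z\le L_T(\bar x)-L_T(0)+\eta Z\le201\eta Z.$$
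The cost of $\hat x$ is thus at most $(1-\eta)^{-2}(1+201\eta)(1+\eta)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. The failure probabilities sum to at most $0.05$. ∎

**Theorem 4.** For every loss and every $\varepsilon\le1/2$,
$$Q(m,d,\varepsilon)\gtrsim\min\{m,\ \Gamma_0(d,2\varepsilon)\}.$$

*Proof.* Take any triple $(t,r,s)$ with $\delta=\delta(t,r)\ge2\varepsilon$. Set
$$\theta=\min\{1,K\sqrt{(s/d)\log m}\},\qquad H=\max\Big\{1,\ \min\Big\{m,\Big\lfloor\frac{s\delta f(t)}{2f(\theta r)}\Big\rfloor\Big\}\Big\}.$$
Distribute $H$ unit rows evenly among $s$ orthogonal subspaces of dimension $\lfloor d/s\rfloor$. By (F1), they can be chosen with pairwise inner products at most $\theta$ in magnitude. All other rows are zero.

Let $b=\pm te_i$, where $e_i$ is a coordinate vector and both $i\in[H]$ and the sign are uniform. At most $H/s$ other rows share the subspace of $a_i$. The point $\pm ra_i$ therefore shows that $\mathrm{OPT}\le(1-\delta/2)f(t)$. Any $x$ with $b_i\langle a_i,x\rangle\le0$ has cost at least $f(t)>(1+\varepsilon)\mathrm{OPT}$.

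Fix the coins of an algorithm that makes at most $H/2$ queries, and run it on zero labels. For each $i$ that this run does not read, the output is the same on $te_i$ and on $-te_i$, and it fails on at least one of them. The failure probability is thus at least $1/4$. Hence $Q>H/2$. Now use (1) and $\delta\ge\delta^2$, and take the supremum over triples. ∎

## VI. Applications

### A. A Dichotomy

Call $f$ *nearly subadditive* if for every $\eta>0$ there is a $C_\eta$ such that
$$f(u+v)\le(1+\eta)f(u)+C_\eta f(v)\quad\text{for all }u,v\ge0.$$

**Corollary 1.** Every loss falls into one of two cases.

1. If $f$ is nearly subadditive, fix $\varepsilon\le1/C_0$ and let $d\ge\varepsilon^{-2}$. Both $N$ and $Q$ equal $\min\{m,S(d)\}$, up to logarithms and factors depending only on $f$ and $\varepsilon$.
2. Otherwise there is a $c=c(f)>0$ such that $N\gtrsim c\min\{m,d^2/\varepsilon^2\}$ for $d^{-1/2}\le\varepsilon\le c$. Moreover, $Q>m/2$ for all $\varepsilon\le c$ and all $d\ge1$.

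*Proof.* Put $u=t-r$ and $v=r$. Near subadditivity is then equivalent to finiteness, for every $\eta\in(0,1]$, of
$$B_\eta=\sup\{f(t)/f(r):\delta(t,r)\ge\eta\}.$$
In the first case, $S(d)/2\le\Gamma\le\Gamma_0\le B_\eta S(d)$, and Theorems 1–4 apply.

In the second case, there are an $\eta_0>0$ and pairs $(t,r)$ with $\delta(t,r)\ge\eta_0$ and $f(r)/f(t)\to0$. Taking $s=d$ and using $\mu(t)\le f(t)/d$ gives $\Gamma(d,\eta_0)\ge\eta_0^2d^2$, so Theorem 2 applies. The same pairs give $H=m$ in the proof of Theorem 4. ∎

**Remark 2.** Suppose that $f(\lambda t)\le C\lambda^2f(t)$ for all $\lambda\ge1$. Then $S(d)=\Theta(d)$ and $\Gamma=O(d^2)$. For small fixed $\varepsilon$, the exponent of $d$ in the coreset size is therefore exactly one in the first case and exactly two in the second.

### B. Particular Losses

The table gives optimal coreset sizes up to logarithms. It assumes that $m$ is at least the size shown and that $d^{-1/2}\le\varepsilon\le c(f)$.

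| Loss | Optimal size |
|---|---|
| $\sqrt f$ subadditive, such as Huber, Tukey or Cauchy | $d/\varepsilon^2$ |
| $\lvert t\rvert^p$ with $p\ge2$ | $d^{p/2}/\varepsilon^2$ |
| $t^2\big(1+\min\{1,(\lvert t\rvert-1)_+\}^\alpha\big)$ with $0<\alpha\le1$ | $\min\{d/\varepsilon^{2/\alpha},\ d^{2-\alpha}/\varepsilon^2\}$ |
| $\lvert t\rvert^p+\mathbf 1\{\lvert t\rvert\ge1\}$ with $p>0$ | $d^{1+\max\{1,p/2\}}/\varepsilon^2$ |

For the first row, subadditivity gives $\delta^2f(t)\le4f(r)\le16(d/s)f(r\sqrt{s/d})$. Hence $d/2\le\Gamma\le\Gamma_0\le16d$.

For the second row, $\delta\le pr/t$ and $\mu(t)=t^pd^{-p/2}$. With $v=r\sqrt s/t$, the first ratio in (2) is at most $p^2d^{p/2}v^2/(1+v^p)\le p^2d^{p/2}$. The matching lower bound is $\Gamma\ge S(d)/2$.

For the third row, $f(t)\asymp t^2$ and $\delta=O((r/t)^\alpha)$. This order of $\delta$ is attained at $t=1+r$ for $r\le1$. Up to constants the best choice is $s=d$, so
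$$\Gamma(d,\eta)\asymp\sup_{\eta\le\delta\le1}\frac{d\,\delta^2}{\delta^{2/\alpha}+1/d}\asymp d\min\{\eta^{2-2/\alpha},\ d^{1-\alpha}\}.$$

For the last row, $f(t)\asymp|t|^p$, so $f(t)/\mu(t)\asymp d^{\max\{1,p/2\}}$ for every $t$. The choice $t=1$, $s=d$ and $r\to0$ has $\delta\ge1/2$, and it attains the upper bound $\Gamma\le dS(d)$ up to a constant. Adding a fixed charge for large residuals to an $\ell_p$ loss thus makes the general sensitivity bound tight.

## VII. Conclusion

We have determined the optimal coreset size of every even, monotone loss of polynomial growth, for $\varepsilon\ge d^{-1/2}$, up to logarithms and a constant rescaling of $\varepsilon$. A single sample, chosen without knowledge of the loss, attains the bound. We have also determined how the label complexity of active regression depends on $d$. For both objectives, near subadditivity separates the losses governed by $S(d)$ from those that need at least quadratically many rows and a constant fraction of the labels.

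Three questions remain: the sharp logarithmic factors, the coreset size for $\varepsilon<d^{-1/2}$, and the factor $\varepsilon^{-2}$ between Theorems 3 and 4.
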